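# Iteratively Reweighted ℓ₁ and Subspace Newton Algorithms Converge without Bounded Level Sets or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Zhu proposed IReNA, a hybrid of reweighted soft-thresholding and subspace Newton steps for minimizing a smooth loss plus a concave sparsity regularizer. Their convergence theorem assumes a bounded level set and strict complementarity. Later work on hybrid methods drops the second assumption but still assumes bounded iterates. Many common regularizers are bounded, however, and the level sets can then be unbounded even for least squares. We prove that the iterates have finite length and converge to a stationary point without either assumption. The proof needs definable data, a one-sided condition on the tails of the loss, updates on the full support, and a small safeguard in the perturbation update. For regression and classification losses, the tail condition is necessary and sufficient for convergence on all data sets. It holds for least squares with every regularizer, and for logistic regression exactly when the derivative of the regularizer decays subexponentially. The argument also removes the boundedness hypothesis from the standard convergence theorem for descent methods on these problems.

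## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n r(|x_i|),\qquad f(x)=\ell(Ax), \tag{P}
$$

where $\lambda>0$, $A\in\mathbb R^{m\times n}$, and $\ell:\mathbb R^m\to\mathbb R$ is $C^2$ and possibly nonconvex. The choice $A=I$ is allowed, so the form of $f$ is no restriction.

**Assumption 1.** The function $r:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $r(0)=0$. It is differentiable on $(0,\infty)$. Its derivative is Lipschitz on $[t,\infty)$ for every $t>0$, and on $(0,\infty)$ if $r'(0^+)<\infty$. The functions $\ell$ and $r$ are definable in a common o-minimal structure on the real field.

Definability is the usual sufficient condition for the Kurdyka–Łojasiewicz (KL) property. Every loss and regularizer named in this paper is definable in the structure $\mathbb R_{\rm an,exp}$ [13]. Table 1 lists the standard regularizers. Its last column refers to the subexponential decay condition

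$$
\lim_{t\to\infty}e^{ct}\,r'(t)=\infty\qquad\text{for every }c>0. \tag{1}
$$

**Table 1.** Regularizers satisfying Assumption 1 ($0<p<1$).

| Regularizer | $r(t)$ | Bounded | Satisfies (1) |
|---|---|---|---|
| LPN | $t^p$ | no | yes |
| LOG | $\log(1+t/p)$ | no | yes |
| FRA | $t/(t+p)$ | yes | yes |
| TAN | $\arctan(t/p)$ | yes | yes |
| EXP | $1-e^{-t/p}$ | yes | no |
| SCAD, MCP | piecewise quadratic, eventually constant | yes | no |

Wang, Yang and Zhu [1] introduced IReNA for (P). They show that its cluster points are stationary if the initial level set is bounded [1, Theorem 2]. To obtain convergence of the whole sequence, with rates [1, Theorem 3], they also assume the KL property and strict complementarity at every stationary point $x^*$:

$$
|\nabla_i f(x^*)|<\lambda r'(0^+)\qquad\text{whenever }x_i^*=0. \tag{2}
$$

The level-set hypothesis is a real restriction for the bounded regularizers, three of which appear in the experiments of [1]. If $Av=0$ and $v$ has $q$ nonzero entries, then $F\le F(x)+\lambda q\sup r$ on the whole line $x+\mathbb Rv$. For the logistic loss, $F$ is also bounded along every ray that separates the data. On unbounded level sets, the analysis in [1] does not provide even one cluster point.

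### 1.1 Related Work

**First-order methods.** Attouch, Bolte and Svaiter [2] prove that a descent sequence for a KL function has finite length if it has a cluster point. That hypothesis remains in later refinements [3], and analyses of reweighted $\ell_1$ methods commonly secure it by assuming bounded level sets [4]. Error-bound arguments can avoid boundedness [5], but they are developed there for convex nonsmooth terms and require special structure.

**Hybrid methods.** HpgSRN [6] treats the coercive $\ell_p$ regularizer. The closest recent result is due to Xia, Tao and Yin [7]. Their method HPG-SCN alternates full proximal-gradient steps with subspace cubic Newton steps. It converges without (2) if the objective is a KL function and the iterates are bounded.

**Lengths of descent curves.** We follow the points of nearly smallest gradient on each level set. This idea is Kurdyka's [8] and is studied under the name *talweg* in [9]. For polynomials it bounds the length of gradient curves in a ball by a multiple of the radius [10]. Measuring sets of near-critical values goes back to Yomdin [11]. Josz [12] transfers length bounds to the discrete gradient method and obtains an $o(1/k)$ rate, assuming that the continuous trajectories are bounded. Our new geometric ingredient is a bound that is *sublinear* in the radius, valid for levels just above any given value. Such a bound forces the iterates to be bounded.

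### 1.2 Contributions

(i) **Convergence without compactness or strict complementarity.** We replace the bounded level set by a strictly weaker tail condition and drop (2). The iterates have finite length and converge to a stationary point (Theorem 2). The KL rates of [1] remain valid (Theorem 3).

(ii) **A general principle.** Theorem 1 covers every method with sufficient decrease and relative error. For our problem class, it turns the compactness hypotheses of [2] and [7] into conclusions.

(iii) **An exact characterization.** For losses of the form $\sum_j\varphi((Ax)_j-y_j)$, the tail condition is equivalent to convergence on all data sets (Theorem 4). Least squares converges with every regularizer. Logistic regression converges on all data if and only if (1) holds.

(iv) **Necessity of full-support updates.** We use the parameter value $\eta_\Phi=1$, as do the experiments of [1]. For every $\eta_\Phi<1$, IReNA can oscillate forever when (2) fails (Proposition 1).

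**Table 2.** Hypotheses for convergence of the whole sequence.

| Result | Compactness | Condition (2) | Regularity |
|---|---|---|---|
| Descent methods [2, 3] | a cluster point | not needed | KL |
| IReNA [1] | bounded level set | needed | KL |
| HPG-SCN [7] | bounded iterates | not needed | KL |
| This paper | replaced by a tail condition | not needed | definable |

### 1.3 Notation

The support of $x$ is $\mathcal I(x)$, and $\mathcal B(x,\rho)$ is the closed Euclidean ball. Soft-thresholding is $[\mathbb S_\omega(v)]_i=\operatorname{sgn}(v_i)(|v_i|-\omega_i)_+$. The orthant projection is $[\mathbb P(y;x)]_i=\operatorname{sgn}(x_i)(\operatorname{sgn}(x_i)y_i)_+$. The letter $C$ denotes positive constants that may change from line to line.

The function $F$ is $C^1$ on each set of constant sign pattern. We write $\nabla F(x)$ for its gradient in the variables $\mathcal I(x)$, padded with zeros. The residual $\mathcal R(x)=\operatorname{dist}(0,\partial F(x))$ is given by

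$$
\mathcal R(x)^2=\|\nabla F(x)\|^2+\sum_{i\notin\mathcal I(x)}\big(|\nabla_if(x)|-\lambda r'(0^+)\big)_+^2 .
$$

A point is *stationary* if $\mathcal R(x)=0$.

We use two standard facts about o-minimal structures [13].

* **Definable choice.** A definable family of nonempty sets has a definable selection.
* **Uniform monotonicity.** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$, monotone and of constant sign. In a definable family the number of pieces is bounded. So is the number of components in a definable family of subsets of $\mathbb R$.

## 2 IReNA with a Safeguarded Perturbation

We recall the method of [1]. For $\epsilon\in\mathbb R^n_{++}$ let $F(x;\epsilon)=f(x)+\lambda\sum_ir(|x_i|+\epsilon_i)$. At iteration $k$ put

$$
\omega_i^k=\lambda r'(|x_i^k|+\epsilon_i^k),\qquad G_k(y)=f(y)+\sum_i\omega_i^k|y_i| .
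$$

Concavity of $r$ gives

$$
F(y;\epsilon^k)-F(x^k;\epsilon^k)\le G_k(y)-G_k(x^k)\qquad\text{for all }y. \tag{3}
$$

### 2.1 Optimality Measures and Choice of Subspace

Let $D^k(\beta)=\mathbb S_{\beta\omega^k}(x^k-\beta\nabla f(x^k))-x^k$. Write $-D^k(1)=\Phi^k+\Psi^k$, where $\Phi^k$ is supported in $\mathcal I(x^k)$ and $\Psi^k$ in its complement. These are the residuals of [1, Proposition 1]. For every $\beta>0$, soft-thresholding satisfies

$$
|D_i^k(\beta)|\ge\min\{\beta,1\}\,|D_i^k(1)|,\qquad D^k_i(\beta)=0\iff D^k_i(1)=0. \tag{4}
$$

Given $\eta>0$ and $\eta_\Phi,\eta_\Psi\in(0,1]$, the working set $\mathcal W_k$ is any set with

$$
\begin{aligned}
\mathcal W_k&\subseteq\mathcal I(\Psi^k),& \|\Psi^k_{\mathcal W_k}\|&\ge\eta_\Psi\|\Psi^k\| &&\text{if }\|\Psi^k\|\ge\eta\|\Phi^k\|,\\
\mathcal W_k&\subseteq\mathcal I(\Phi^k),& \|\Phi^k_{\mathcal W_k}\|&\ge\eta_\Phi\|\Phi^k\| &&\text{otherwise.}
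\end{aligned} \tag{5}
$$

We call iteration $k$ *expanding* if the first case applies and $\Psi^k\neq0$, and *regular* otherwise.

### 2.2 Subspace Newton Step and Projected Line Search

Let $g^k=\nabla_{\mathcal W_k}F(x^k;\epsilon^k)$. In [1], the matrix $H^k$ is the subspace Hessian of $F(\cdot;\epsilon^k)$ plus a shift $\zeta_kI$. We allow any symmetric matrices with $\underline hI\preceq H^k\preceq\overline hI$ for fixed $0<\underline h\le\overline h$. The analysis in [1] rests on the same bounds.

The direction $d^k$ is an inexact minimizer of $\langle g^k,d\rangle+\frac12\langle d,H^kd\rangle$, padded with zeros. All we use about it is the conclusion of [1, Lemma 3]:

$$
-\langle g^k,d^k\rangle\ge\|g^k\|^2/\overline h,\qquad \|g^k\|/\overline h\le\|d^k\|\le2\|g^k\|/\underline h. \tag{6}
$$

Let $\alpha_B$ be the supremum of the stepsizes for which $x^k+\alpha d^k$ has the signs of $x^k$. The line search tries $y=\mathbb P(x^k+\alpha d^k;x^k)$ for $\alpha=1,\gamma_\alpha,\gamma_\alpha^2,\dots$. The first time a trial point has the signs of $x^k$, it resets $\alpha$ to $\min\{1,\alpha_B\}$ and backtracks from there. It returns the first $y$ with

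$$
F(y;\epsilon^k)\le F(x^k;\epsilon^k)-\tfrac{\xi_\alpha}2\|y-x^k\|^2 .
$$

### 2.3 Main Algorithm

**Algorithm 1.** Choose $x^0$, $\epsilon^0>0$, constants $\bar\beta,\xi_\beta,\xi_\alpha,\nu>0$ and $\gamma,\gamma_\beta,\gamma_\alpha\in(0,1)$, and an integer $K\ge1$. For $k=0,1,\dots$:

1. Choose $\mathcal W_k$ by (5).
2. Set $\hat x^k=x^k+D^k(\beta_k)_{\mathcal W_k}$, where $\beta_k$ is the first of $\bar\beta,\gamma_\beta\bar\beta,\dots$ for which $G_k(\hat x^k)\le G_k(x^k)-\frac{\xi_\beta}2\|\hat x^k-x^k\|^2$.
3. If $\operatorname{sgn}\hat x^k\ne\operatorname{sgn}x^k$, set $x^{k+1}=\hat x^k$ and go to step 5.
4. Compute $d^k$, and let $\tilde x^k$ be the output of the line search. Set $x^{k+1}=\hat x^k$ if $\operatorname{sgn}\tilde x^k\ne\operatorname{sgn}x^k$ and $F(x^k;\epsilon^k)-F(\tilde x^k;\epsilon^k)<\nu\,(G_k(x^k)-G_k(\hat x^k))$. Otherwise set $x^{k+1}=\tilde x^k$.
5. Choose $\epsilon_i^{k+1}\in(0,\gamma\epsilon_i^k]$ if $x_i^{k+1}\ne0$, *or if component $i$ has already entered the support $K$ times*. Otherwise keep $\epsilon_i^{k+1}=\epsilon_i^k$.

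The italicized safeguard is the only change to IReNA, and $K$ may be arbitrarily large.

Let $\mathcal Z$ be the set of indices $i$ with $x_i^k=0$ for all large $k$. A component outside $\mathcal Z$ either triggers the safeguard or is eventually always nonzero. Hence

$$
\epsilon_i^k=O(\gamma^k)\qquad\text{for }i\notin\mathcal Z. \tag{7}
$$

The safeguard serves only to ensure (7). The proof of Lemma 2 shows that it can be omitted when $r'(0^+)=\infty$. We do not know whether it can be omitted in general.

## 3 Convergence Analysis

Let $\mathrm{Lev}=\{x:F(x)\le F(x^0;\epsilon^0)\}$. This set may be unbounded.

**Assumption 2.**

(a) The loss $f$ is bounded below on $\mathrm{Lev}$. For every $\rho>0$, both $\nabla f$ and $\nabla^2f$ are bounded on $\mathrm{Lev}+\mathcal B(0,\rho)$.

(b) For every $\theta>0$ there is $U>0$ such that

$$
\operatorname{sgn}(u_j)\,\nabla_j\ell(u)\ge-\theta\,r'(|u_j|/\theta)\qquad\text{whenever }u\in A(\mathrm{Lev})\text{ and }|u_j|\ge U .
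$$

Part (b) lets the loss decrease as $|u_j|$ grows, provided it does so much more slowly than the regularizer increases. If $A(\mathrm{Lev})$ is bounded, then (a) follows by compactness and (b) is vacuous. In particular, the level-set assumption of [1] implies Assumption 2.

Throughout, Assumption 1 is in force and $\Delta_k=F(x^k;\epsilon^k)-F(x^{k+1};\epsilon^k)$. The first lemma adapts the descent estimates of [1] to unbounded level sets.

**Lemma 1 (Well-posedness).** *Under Assumption 2(a), Algorithm 1 is well defined, its iterates lie in $\mathrm{Lev}$, and $\sum_k\Delta_k<\infty$. Moreover $\underline\beta:=\inf_k\beta_k>0$, and*

$$
\|x^{k+1}-x^k\|+\|\hat x^k-x^k\|+\|\Phi^k\|+\|\Psi^k\|\le C\sqrt{\Delta_k}. \tag{8}
$$

*Proof.* By (3) and the two acceptance tests, every completed iteration satisfies $\Delta_k\ge\frac12\min\{\xi_\alpha,\xi_\beta\}\|x^{k+1}-x^k\|^2$. Since $r$ is nondecreasing, the values $F(x^k;\epsilon^k)$ are nonincreasing and at least $F(x^k)$. Thus $x^k\in\mathrm{Lev}$, and the $\Delta_k$ are summable.

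Let $\beta\le\bar\beta$. If $|x_i^k|\ge1$, then $|D_i^k(\beta)|\le\bar\beta(|\nabla_if(x^k)|+\lambda r'(1))$. Otherwise $|D_i^k(\beta)|\le2+\bar\beta|\nabla_if(x^k)|$. So all trial segments in step 2 lie within a fixed distance of $\mathrm{Lev}$, where $\|\nabla^2f\|\le L$ for some $L$. The trial step $D=D^k(\beta)_{\mathcal W_k}$ minimizes the proximal model on $\mathcal W_k$, so

$$
G_k(x^k+D)\le G_k(x^k)-\tfrac12(\beta^{-1}-L)\|D\|^2 .
$$

Every $\beta\le1/(L+\xi_\beta)$ is therefore accepted, and $\underline\beta>0$. By (4) and (5), $\|\Phi^k\|+\|\Psi^k\|\le C\|\hat x^k-x^k\|$.

Suppose that step 4 is reached. The signs did not change in step 2, so $(\hat x^k-x^k)_{\mathcal W_k}=-\beta_kg^k$. Hence $g^k$ and $d^k$ are uniformly bounded. After enlarging $L$, (3) gives

$$
F(x^k+\alpha d^k;\epsilon^k)-F(x^k;\epsilon^k)\le\alpha\langle g^k,d^k\rangle+\tfrac L2\alpha^2\|d^k\|^2\qquad\text{for }0\le\alpha\le\min\{1,\alpha_B\}.
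$$

By (6), such an $\alpha$ is accepted whenever $\alpha\le\alpha_0:=\underline h^2/(2\overline h(L+\xi_\alpha))$. So the line search terminates.

It remains to show $\|\hat x^k-x^k\|\le C\sqrt{\Delta_k}$. There are three cases.

* If $x^{k+1}=\hat x^k$, this is the first estimate of the proof.
* If $x^{k+1}=\tilde x^k$ and its signs differ from those of $x^k$, then step 4 gives $\Delta_k\ge\frac12\nu\xi_\beta\|\hat x^k-x^k\|^2$.
* If $x^{k+1}=\tilde x^k$ has the signs of $x^k$, then either the accepted stepsize $\alpha$ equals $1$, or the stepsize $\alpha/\gamma_\alpha\le\min\{1,\alpha_B\}$ was rejected. Thus $\alpha\ge\min\{1,\gamma_\alpha\alpha_0\}$. By (6), $\|\hat x^k-x^k\|\le\bar\beta\|g^k\|\le C\|x^{k+1}-x^k\|$. ∎

Without (2), the support need not stabilize and $\mathcal R(x^k)$ need not be small at every iteration. We therefore work with a subsequence, using the following notion.

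**Definition 1.** A sequence $\{z^l\}\subset\mathrm{Lev}$ is *gradient-like* if there are $b>0$ and a nonincreasing convergent sequence $\{E_l\}$ such that, with $\delta_l=\sqrt{E_l-E_{l+1}}$,

$$
\|z^{l+1}-z^l\|\le b(\delta_l+\delta_{l+1}),\qquad\mathcal R(z^l)\le b\delta_l,\qquad|F(z^l)-E_l|\le b\delta_l^2. \tag{9}
$$

**Lemma 2.** *Let Assumption 2(a) hold and let $\eta_\Phi=1$. There are indices $k_0<k_1<\cdots$ with $k_{l+1}-k_l\le n+1$, and a gradient-like sequence $z^l\in\{x^{k_l},x^{k_l+1}\}$, such that $\delta_l>0$ and $\Delta_k\le\delta_l^2$ for $k_l\le k<k_{l+1}$.*

*Proof.* We begin with an observation for the case $r'(0^+)=\infty$. If $i\notin\mathcal Z$, then $\epsilon_i^k\to0$. For large $k$, the equality $x_i^k=0$ would give $\omega_i^k>\sup_{\mathrm{Lev}}|\nabla_if|$, hence $\Psi_i^k=0$ and $x_i^{k+1}=0$. By induction $i$ would belong to $\mathcal Z$. So $\mathcal I(x^k)$ is the complement of $\mathcal Z$ for all large $k$, and (7) holds without the safeguard.

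Now let $r$ be general and define

$$
e_k=f(x^k)+\lambda\sum_{i\notin\mathcal Z}r(|x_i^k|+\epsilon_i^k)+\gamma^k .
$$

This sequence is bounded below, and for large $k$

$$
e_k-e_{k+1}\ge\Delta_k+(1-\gamma)\gamma^k. \tag{10}
$$

An expanding iteration strictly enlarges the support. Hence any $n+1$ consecutive iterations include a regular one.

Fix a large regular $k$. Put $z=\hat x^k=x^{k+1}$ if step 2 changes a sign, and $z=x^k$ otherwise. In both cases $\operatorname{sgn}z=\operatorname{sgn}\hat x^k$ and $\|z-x^k\|\le C\sqrt{\Delta_k}$. Since $\eta_\Phi=1$, (4) shows that $\hat x_i^k=x_i^k+D_i^k(\beta_k)$ for every $i\in\mathcal I(x^k)$. The definition of soft-thresholding then gives

$$
\begin{aligned}
\nabla_if(x^k)+\omega_i^k\operatorname{sgn}z_i&=(x_i^k-\hat x_i^k)/\beta_k, && i\in\mathcal I(z),\\
|\nabla_if(x^k)|&\le\omega_i^k+|x_i^k-\hat x_i^k|/\beta_k+|\Psi_i^k|, && i\notin\mathcal I(z).
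\end{aligned} \tag{11}
$$

We claim that

$$
\begin{aligned}
|\omega_i^k-\lambda r'(|z_i|)|&\le C(\sqrt{\Delta_k}+\gamma^k), && i\in\mathcal I(z),\\
0\le r(|z_i|+\epsilon_i^k)-r(|z_i|)&\le C\gamma^k, && i\notin\mathcal Z.
\end{aligned} \tag{12}
$$

If $r'(0^+)<\infty$, then $r$ and $r'$ are Lipschitz, and (12) follows from (7). If $r'(0^+)=\infty$, then $\mathcal I(z)$ is the complement of $\mathcal Z$. The first line of (11) bounds $\omega_i^k$ on this set, so $|x_i^k|+\epsilon_i^k$ is bounded away from zero there. The same holds for $|z_i|$, because $\epsilon_i^k\to0$ and $z-x^k\to0$. Away from zero, $r$ and $r'$ are Lipschitz, which proves (12).

Combining (8), (11), (12) and $\omega_i^k\le\lambda r'(0^+)$ gives $\mathcal R(z)\le C(\sqrt{\Delta_k}+\gamma^k)$. By (12), $F(z)$ is within $C\gamma^k$ of $e_k$ or of $e_{k+1}$. In view of (10),

$$
\mathcal R(z)\le C\sqrt{e_k-e_{k+1}},\qquad|F(z)-e_k|\le C(e_k-e_{k+1}).
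$$

Let $k_l$ enumerate the large regular iterations, let $z^l$ be the corresponding points, and put $E_l=e_{k_l}$. The last display gives the second and third inequalities of (9). By (10), $\delta_l>0$ and $\Delta_k\le\delta_l^2$ for $k_l\le k<k_{l+1}$. The first inequality of (9) now follows from (8). ∎

### 3.1 The Objective at Infinity

Let $a_1,\dots,a_m$ be the rows of $A$, and let $a_{m+i}$ be the $i$th unit vector. Put $p_j(x)=\nabla_j\ell(Ax)$ for $j\le m$. Put $p_{m+i}(x)=\lambda r'(|x_i|)\operatorname{sgn}x_i$, read as $0$ if $x_i=0$. Then

$$
\langle\nabla F(x),v\rangle=\sum_{j=1}^{m+n}p_j(x)\langle a_j,v\rangle\qquad\text{whenever }\mathcal I(v)\subseteq\mathcal I(x). \tag{13}
$$

In this subsection Assumption 2 holds and $c\in\mathbb R$ is fixed. The next lemma concerns distant points just above the level $c$. It shows that the linear forms that are large at such a point contribute almost nothing to the gradient.

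**Lemma 3.** *For every $\kappa>0$ there is $T\ge1$ with the following property. If $x\in\mathrm{Lev}$, $\|x\|\ge T$ and $c<F(x)<c+1/T$, then for every $j$*

$$
|\langle a_j,x\rangle|\ge\kappa\|x\|\quad\Longrightarrow\quad|p_j(x)|\le\kappa\|\nabla F(x)\|. \tag{14}
$$

*Proof.* Suppose not. Then there is an index $j_0$ for which (14) has a counterexample for every $T$. Definable choice gives a definable curve of counterexamples along which $\|x\|\to\infty$ and $F(x)\to c$ from above.

By monotonicity, we can parametrize the tail of this curve by $\rho=\|x(\rho)\|$. We may also assume that $x(\rho)$ is $C^1$ with constant sign pattern and that $F(x(\rho))$ is monotone. Since $F(x(\rho))$ tends to $c$ from above, it is nonincreasing.

The bounded definable curve $x(\rho)/\rho$ converges to a unit vector $v$, and $\mathcal I(v)\subseteq\mathcal I(x(\rho))$. Each component of $x'(\rho)$ has a limit in $[-\infty,\infty]$, so l'Hôpital's rule gives $x'(\rho)\to v$. From $\langle\nabla F(x),x'\rangle\le0$ we obtain

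$$
\langle\nabla F(x),v\rangle\le\|\nabla F(x)\|\,\|x'-v\|. \tag{15}
$$

Write the sum in (13) as $P-Q$, where $P$ collects the positive terms and $-Q$ the negative ones. If $\langle a_j,v\rangle\ne0$, then $\langle a_j,x\rangle\sim\rho\langle a_j,v\rangle$. Hence the terms with $j>m$ are nonnegative. Fixing $i$ with $v_i\neq0$ and using $|x_i|\le\rho$, we get

$$
P\ge\lambda|v_i|\,r'(\rho).
$$

Let $\theta>0$ be smaller than every nonzero $|\langle a_j,v\rangle|$. For large $\rho$, each index with $\langle a_j,v\rangle\ne0$ has $|\langle a_j,x\rangle|/\theta\ge\rho$. Assumption 2(b) and the monotonicity of $r'$ then give

$$
Q\le\theta\,\|Av\|_1\,r'(\rho).
$$

Taking $\theta$ small, we find $Q\le P/2$ for large $\rho$. By (15),

$$
P+Q\le3(P-Q)\le3\|\nabla F(x)\|\,\|x'-v\| .
$$

Since $|\langle a_{j_0},v\rangle|\ge\kappa$, it follows that $|p_{j_0}(x)|\le3\kappa^{-1}\|x'-v\|\,\|\nabla F(x)\|$. For large $\rho$ the right side is at most $\kappa\|\nabla F(x)\|$, a contradiction. ∎

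For $T\ge1$ and $\rho\ge0$, define the smallest gradient norm on the level $s$ by

$$
\mu_{T,\rho}(s)=\inf\{\|\nabla F(x)\|:\ x\in\mathrm{Lev},\ \|x\|\le\rho,\ F(x)=s\},\qquad c<s<c+1/T,
$$

with $\inf\emptyset=\infty$.

**Lemma 4 (Sublinear length bound).** *There is a constant $C_0$ such that, for every $\kappa>0$, the corresponding $T$ of Lemma 3, and every $\rho\ge0$,*

$$
\int_c^{c+1/T}\frac{ds}{\mu_{T,\rho}(s)}\le C_0\,(T+\kappa\rho).
$$

*Proof.* Let $\varsigma>0$. Wherever $\mu_{T,\rho}(s)<\infty$, choose a point $x(s)$ that is feasible in its definition and satisfies $\|\nabla F(x(s))\|\le\mu_{T,\rho}(s)+\varsigma$. Make this choice definably in $(s,T,\rho,\varsigma)$.

Apart from finitely many points, the domain of $x(\cdot)$ consists of at most $N$ open intervals on which $x(\cdot)$ is $C^1$, its sign pattern is constant, and every $u_j(s)=\langle a_j,x(s)\rangle$ is monotone. The number $N$ is independent of $T$, $\rho$ and $\varsigma$. It is also independent of $\kappa$, which does not enter the definition of the family.

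Put $\Theta=\kappa\rho+T\max_j\|a_j\|$. Fix $s$ in one of the intervals, write $x=x(s)$ and $w=x'(s)$, and let $J=\{j:|u_j(s)|<\Theta\}$. If $j\notin J$, then $\|x\|\ge T$ and $|u_j(s)|\ge\kappa\|x\|$. By Lemma 3,

$$
|p_j(x)|\le\kappa\|\nabla F(x)\|\qquad\text{for }j\notin J.
$$

Let $\bar w$ be the orthogonal projection of $w$ onto $\{v:\langle a_j,v\rangle=0\text{ for }j\in J\}$. The set $J$ contains $m+i$ whenever $x_i=0$, so $\mathcal I(\bar w)\subseteq\mathcal I(x)$. There are finitely many possible sets $J$, so $\|w-\bar w\|\le C\sum_{j\in J}|u_j'(s)|$ with $C$ depending only on $A$. Differentiating $F(x(s))=s$ and applying (13) to $\bar w$, we get

$$
1=\langle\nabla F(x),w-\bar w\rangle+\sum_{j\notin J}p_j(x)\langle a_j,\bar w\rangle
\le C\|\nabla F(x)\|\Big(\sum_{j\in J}|u_j'(s)|+\kappa\|w\|_1\Big).
$$

Therefore

$$
\frac1{\mu_{T,\rho}(s)+\varsigma}\le C\sum_{j=1}^{m+n}\mathbf 1_{\{|u_j(s)|<\Theta\}}|u_j'(s)|+C\kappa\|x'(s)\|_1 .
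$$

On each interval, monotonicity bounds the integral of the $j$th summand by $2\Theta$ and the integral of $\|x'\|_1$ by $2n\rho$. Sum over the intervals and let $\varsigma\downarrow0$. ∎

### 3.2 Global Convergence

**Theorem 1.** *Under Assumptions 1 and 2, every gradient-like sequence satisfies $\sum_l\delta_l<\infty$ and converges to a stationary point of (P).*

*Proof.* Apply Section 3.1 with $c=\lim E_l$. Let $\kappa>0$, to be fixed below, and take $T$ from Lemma 3. Choose $l_0$ so that $\delta_l\le1$ and $F(z^l)<c+1/T$ for $l\ge l_0$. Given $l_1\ge l_0$, put $\rho=\max_{l_0\le l\le l_1}\|z^l\|$.

For $t\in\{1,\frac12,\frac14,\dots\}$ let $V_t=\{s:\mu_{T,\rho}(s)\le bt\}$. These sets belong to a definable family, so each has at most $N_1$ components, with $N_1$ independent of $T$, $\rho$ and $t$.

Let $n_t$ be the number of indices $l\in[l_0,l_1]$ with $t/2<\delta_l\le t$. For such an index, (9) leaves two possibilities:

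* $F(z^l)>c$, and then $F(z^l)\in V_t$;
* $F(z^l)\le c$, and then $c\le E_l\le c+bt^2$.

In both cases the interval $(E_{l+1},E_l]$ lies within distance $(b+1)t^2$ of $V_t\cup\{c\}$. These intervals are disjoint and longer than $t^2/4$. Comparing Lebesgue measures gives

$$
n_t\,t^2/4\le|V_t|+2(N_1+1)(b+1)t^2 .
$$

For fixed $s$, the sum of $1/t$ over the dyadic $t$ with $s\in V_t$ is at most $2b/\mu_{T,\rho}(s)$. By Lemma 4,

$$
\sum_{l=l_0}^{l_1}\delta_l\le\sum_tn_t\,t\le8b\int_c^{c+1/T}\frac{ds}{\mu_{T,\rho}(s)}+16(N_1+1)(b+1)\le C_1(T+\kappa\rho), \tag{16}
$$

where $C_1$ is independent of $\kappa$ and $l_1$.

Now fix $\kappa=1/(4bC_1)$. The first inequality of (9) gives

$$
\rho\le\|z^{l_0}\|+2b\sum_{l=l_0}^{l_1}\delta_l\le\|z^{l_0}\|+2bC_1T+\rho/2 .
$$

So $\rho$ is bounded independently of $l_1$, and (16) yields $\sum_l\delta_l<\infty$. By (9), $z^l$ converges to some $x^*$ and $\mathcal R(z^l)\to0$.

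For $i\in\mathcal I(x^*)$, continuity gives $\nabla_iF(x^*)=0$. For every $i$ we have $|\nabla_if(z^l)|\le\lambda r'(0^+)+\mathcal R(z^l)$, and hence $|\nabla_if(x^*)|\le\lambda r'(0^+)$. Thus $x^*$ is stationary. ∎

We can now prove the main result.

**Theorem 2 (Global convergence).** *Let Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by Algorithm 1 with $\eta_\Phi=1$. Then*

$$
\sum_{k=0}^\infty\big(\|x^{k+1}-x^k\|+\|\Phi^k\|+\|\Psi^k\|\big)<\infty,
$$

*and $x^k$ converges to a stationary point of (P). Moreover, $\min_{j\le k}(\|\Phi^j\|+\|\Psi^j\|)=o(1/k)$.*

*Proof.* Lemma 2 and Theorem 1 give $\sum_{k\ge k_0}\sqrt{\Delta_k}\le(n+1)\sum_l\delta_l<\infty$. Summability follows from (8). The limit of $x^k$ equals that of $z^l$, so it is stationary. Finally, $k/2$ times the stated minimum is at most the tail of the series from index $\lfloor k/2\rfloor$. ∎

**Remark 1.** Theorem 1 does not use the algorithm, and $\mathrm{Lev}$ may be any sublevel set on which Assumption 2 holds. Consider a sequence with the sufficient decrease and relative error properties of [2]:

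$$
\|x^{k+1}-x^k\|^2\le C\big(F(x^k)-F(x^{k+1})\big),\qquad\mathcal R(x^{k+1})\le C\|x^{k+1}-x^k\| .
$$

Then $z^k=x^{k+1}$ is gradient-like with $E_k=F(x^k)$, so the sequence converges.

The same holds for HPG-SCN [7], under its standing assumptions. Take $z^k$ to be the output of the $k$th proximal-gradient step and $E_k$ the objective value at its input. The two line-search tests of that method and the lower bound on its stepsizes [7, Theorem 4.1] give (9).

### 3.3 Convergence Rate Under the KL Property

The function $F$ has *KL exponent* $\vartheta$ at $x^*$ if $(F(x)-F(x^*))_+^\vartheta\le C\,\mathcal R(x)$ near $x^*$. Any larger exponent is then also valid, so we take $\vartheta\in[\frac12,1)$.

**Theorem 3.** *In the setting of Theorem 2, let $x^*=\lim x^k$.*

(i) *If $F$ has KL exponent $\frac12$ at $x^*$, then $x^k\to x^*$ R-linearly.*

(ii) *If $F$ has KL exponent $\vartheta\in(\frac12,1)$ at $x^*$, then $\|x^k-x^*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$.*

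(iii) *If (2) holds at the single point $x^*$, then $\operatorname{sgn}x^k=\operatorname{sgn}x^*$ for all large $k$.*

*Proof.* For (i) and (ii) we apply the standard recursion of [14] to the sequence of Lemma 2. By continuity, $s_l:=E_l-F(x^*)$ decreases to zero. For large $l$, (9) and the KL inequality give

$$
s_l\le b\delta_l^2+(F(z^l)-F(x^*))_+\le C\delta_l^{1/\vartheta}.
$$

Hence $s_l^{2\vartheta}\le C(s_l-s_{l+1})$. So $s_l$ decays geometrically if $\vartheta=\frac12$, and $s_l=O(l^{-1/(2\vartheta-1)})$ otherwise. Also,

$$
\delta_l=\frac{s_l-s_{l+1}}{\delta_l}\le C\,\frac{s_l-s_{l+1}}{s_l^{\vartheta}}\le C\big(s_l^{1-\vartheta}-s_{l+1}^{1-\vartheta}\big).
$$

Summing and using (8), we get $\|x^k-x^*\|\le Cs_l^{1-\vartheta}$ for $k\ge k_l$. Both rates follow because $k_{l+1}-k_l\le n+1$.

For (iii), suppose that $x_i^*=0$ and $i\notin\mathcal Z$. Then $\omega_i^k\to\lambda r'(0^+)$. By (2), for large $k$,

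$$
|\nabla_if(x^k)|+|x_i^k|/\underline\beta<\omega_i^k .
$$

So the component is zero after the next regular iteration, and it stays zero because $\Psi_i^k=0$. This contradicts $i\notin\mathcal Z$. ∎

Part (iii) provides the fixed support on which the local quadratic estimate of [1, Theorem 4] is based. That estimate still requires its own hypotheses on the reduced Hessian and the Newton steps.

## 4 Applications and Sharpness

### 4.1 Regression and Classification Losses

**Theorem 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be $C^2$, bounded below, and definable in the same structure as $r$. The following are equivalent.*

(i) *For every $\theta>0$, $\operatorname{sgn}(u)\varphi'(u)\ge-\theta r'(|u|/\theta)$ for all large $|u|$.*

(ii) *For all $m,n,A,y,\lambda$ and all starting points, every run of Algorithm 1 with $\eta_\Phi=1$ on the loss $f(x)=\sum_j\varphi((Ax)_j-y_j)$ converges.*

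*If (i) fails, there is a one-dimensional instance on which $x^k\to\infty$.*

*Proof.* We first show that Assumption 2(a) always holds for such losses. Clearly $f$ is bounded below, and each summand is bounded above on $\mathrm{Lev}$. By monotonicity, $\varphi$ has a limit in $(-\infty,\infty]$ at each end of $\mathbb R$. So $(Ax)_j$ can be unbounded on $\mathrm{Lev}$ only towards an end where this limit is finite. At such an end the definable functions $\varphi'$ and $\varphi''$ have limits, which must be zero. This gives the required bounds on the derivatives.

Suppose that (i) holds. For large $|u|$ we have $|u-y_j|\ge|u|/2$, so (i) with $\theta/2$ gives Assumption 2(b) with $\theta$. Theorem 2 then gives (ii).

Suppose that (i) fails. By definability there are $\theta>0$ and $\sigma\in\{-1,1\}$ with $\sigma\varphi'(\sigma u)<-\theta r'(u/\theta)$ for all large $u$. Take $n=m=1$, $f(x)=\varphi(\sigma\theta x)$ and $\lambda=\theta^2$. Then $F'<0$ on $[x^0,\infty)$ for some $x^0>0$.

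Start the algorithm at $x^0$. Whenever $x^k\ge x^0$, we have

$$
\Phi^k=f'(x^k)+\omega^k\le F'(x^k)<0 .
$$

Both the thresholding step and the Newton step therefore move to the right, and $x^k$ increases. Lemma 1 gives $\Phi^k\to0$, which excludes a finite limit. ∎

**Corollary 1.** *Algorithm 1 with $\eta_\Phi=1$ has the following properties, for every starting point and every $\lambda>0$.*

(i) *For the least squares, Cauchy, Welsch and Tukey losses, it converges for all data and every regularizer satisfying Assumption 1. For least squares with SCAD or MCP, the convergence is R-linear.*

(ii) *For the binary or multinomial logistic loss, it converges for all data, separable or not, if (1) holds. This covers LPN, LOG, FRA and TAN.*

(iii) *If $\ell$ has bounded sublevel sets on the range of $A$, it converges for every regularizer satisfying Assumption 1.*

*If (1) fails, as it does for EXP, SCAD and MCP, the iterates diverge on some binary logistic instance.*

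*Proof.* The losses in (i) satisfy $u\varphi'(u)\ge0$, so Theorem 4 applies. Least squares with SCAD or MCP has KL exponent $\frac12$ everywhere, by a theorem of Li and Pong [15]. Theorem 3 then gives the linear rate.

For $\varphi(u)=\log(1+e^{-u})$, condition (i) of Theorem 4 says that $r'(t)\ge\theta^{-1}(1+e^{\theta t})^{-1}$ for every $\theta>0$ and all large $t$. This is equivalent to (1), which proves the binary case of (ii) and the last assertion.

The multinomial loss is a sum of terms $\log(1+\sum_{j\in B}e^{-u_j})$ over disjoint blocks $B$, where the margins $u_j$ are linear in $x$. Its first two derivatives are bounded. On $A(\mathrm{Lev})$ each $u_j$ is bounded below, and $\nabla_j\ell(u)\ge-e^{-u_j}$. Hence (1) implies Assumption 2.

In (iii), the set $A(\mathrm{Lev})$ is bounded. ∎

### 4.2 Partial Updates of the Support

Under (2), the theorem of [1] allows $\eta_\Phi<1$. The next example shows that this freedom is lost without (2). It is similar in spirit to Powell's cycling examples for coordinate descent [16].

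**Proposition 1.** *For every $\eta_\Phi<1$ there are a coercive semialgebraic instance of (P) with $n=3$ and $r(t)=t$, a choice of the other parameters, and a run of Algorithm 1 with exact regularized Newton directions that does not converge.*

*Proof.* Choose $\lambda\ge1$ with $\lambda^2\ge\eta_\Phi^2(\lambda^2+5)$. Take $\bar\beta=1/(2\lambda)$ and $\xi_\alpha\le1$. Write $x=(1+a,y_1,y_2)$ and let

$$
f(x)=\lambda\big[ay_1+(1-a)y_2\big]-\lambda(1+a+y_1+y_2)+(\|x\|^2-9)_+^3 .
$$

For $(a,y_1,y_2)\in(0,1)^3$ we have $F=\lambda[ay_1+(1-a)y_2]$, and $F(\cdot;\epsilon)$ differs from $F$ by a constant.

Consider a point $(a,y_1,y_2)=(a,2s,s)$ with $0<s\le1/(20\lambda)$. There $\nabla F=\lambda(s,a,1-a)$, $\Psi=0$, and

$$
\Phi=\big(\lambda s,\ \min\{2s,\lambda a\},\ \min\{s,\lambda(1-a)\}\big).
$$

So every working set that contains the index $1$ satisfies (5). Starting from such a point with $a\ge\frac12$, we proceed in two stages.

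*First stage.* Take $\mathcal W=\{1\}$. Step 2 preserves the signs. With a shift $\zeta\in[\lambda,2\lambda]$, the Newton step is $d=-\lambda s/\zeta\in[-s,-s/2]$. It lowers $F$ by $\lambda s|d|\ge d^2$ and is accepted. Since $a-11s/4\ge s$, finitely many such steps with a suitable $\zeta$ lead exactly to $a=11s/4$.

*Second stage.* Take $\mathcal W=\{1,2\}$ and $\zeta=2\lambda$. Step 2 again preserves the signs, because $2s-\bar\beta\lambda\cdot11s/4>0$. The Newton system and its solution are

$$
\begin{pmatrix}2&1\\1&2\end{pmatrix}d=-\begin{pmatrix}s\\11s/4\end{pmatrix},\qquad d=\begin{pmatrix}s/4\\-3s/2\end{pmatrix}.
$$

This step lowers $F$ by $17\lambda s^2/4\ge\|d\|^2$ and is accepted. The new point is $(a,y_1,y_2)=(3s,s/2,s)$.

The reflection $(a,y_1,y_2)\mapsto(1-a,y_2,y_1)$ preserves $F$ on $(0,1)^3$. It maps the new point to $(1-3s,2s',s')$ with $s'=s/2$. The two stages can therefore be repeated forever, in alternating directions. All matrices $H^k$ have eigenvalues in $[\lambda,3\lambda]$, and the values of $a$ cluster at both $0$ and $1$. ∎

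## 5 Conclusion

For definable sparse regularization problems, boundedness of the iterates follows from a comparison between the tails of the loss and of the regularizer. Under this comparison, IReNA with full-support updates and a safeguarded perturbation has finite length and retains its KL rates, without strict complementarity. For regression and classification losses, the comparison characterizes convergence on all data sets. Two questions remain open. Our length bounds come from o-minimal finiteness and are not explicit, and we have not determined whether the safeguard is needed when $r'(0^+)<\infty$.
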